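# The value of reversals in time-ordered adaptive allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We allocate $N$ observations to a continuum of ordered stages, with at most $r$ returns to an earlier stage. The model is a smooth one-parameter exponential family in which every stage is informative and the loss is locally quadratic. Let $L=\log N$. We determine the least regret, averaged over a fixed interval of parameter values, to within $O(L)$, uniformly in $r\ge1$. One rule meets the bound at every parameter value. Up to a constant of the model, the first reversal lowers the regret from order $L^2$ to $4L\log L$, and the second halves it. Any fixed number of further reversals changes only lower-order terms, which we identify. Regret of order $L$ requires order $L$ reversals. The assumptions are verified for serial sacrifice experiments.

## 1. Introduction

Let $Q$ be a compact interval with $[0,1]$ in its interior. To each *stage* $x\in Q$ corresponds a population with density

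$$f(y\mid x,\theta)=\exp\{\alpha(x,\theta)y-\psi(\alpha(x,\theta))\}\tag{1.1}$$

relative to a nondegenerate measure. The unknown parameter $\theta\in[0,1]$ is common to all stages and is labelled so that the best stage is $x=\theta$. An observation at $x$ incurs a loss $\Delta(x,\theta)$. A rule chooses the stage $\phi_n$ of the observation $X_n$ measurably with respect to the past $\mathscr F_{n-1}$, which may include randomization. Its regret is

$$R_N(\theta)=E_\theta\sum_{n=1}^N\Delta(\phi_n,\theta).\tag{1.2}$$

A *reversal* occurs at time $n$ if $\phi_n<\phi_{n-1}$. An *$r$-rule* is a rule that makes at most $r$ reversals.

Hu and Wei (1989) studied $0$-rules on a fixed finite set of stages. They found the optimal regret to be $\log N$ times the value of a linear program. Their example is a serial sacrifice experiment, in which the stage is the age at which an animal is examined for a tumor. Returning to a younger age requires a new cohort. An $r$-rule therefore describes an experiment with $r+1$ successive cohorts in which only the examinations are charged. We ask how much each further cohort can gain when the sacrifice times may be chosen freely.

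Two assumptions are in force throughout.

**(A)** The function $\alpha$ is $C^3$ on $Q\times Q$, takes values in the interior of the natural parameter space, and satisfies $\alpha_\theta=\partial\alpha/\partial\theta\ne0$ everywhere.

**(B)** The loss is measurable, and for some positive continuous $q$ and positive constants $c,C$,
$$\Delta(x,\theta)\ge c(x-\theta)^2,\qquad |\Delta(x,\theta)-q(\theta)(x-\theta)^2|\le C|x-\theta|^3 .$$

Write $\mu(x,\theta)=\psi'(\alpha(x,\theta))$ for the mean and $J(x,\theta)=\alpha_\theta^2\psi''(\alpha)$ for the Fisher information. Put $J(\theta)=J(\theta,\theta)$ and $\kappa(\theta)=q(\theta)/J(\theta)$. Define

$$L=\log N,\qquad a_0=N,\qquad a_s=\log(1+a_{s-1}),\qquad M=e+La_r,$$

$$V(N,r)=L\,(2\log M+\log\log M).\tag{1.3}$$

**THEOREM 1.** *Under* (A) *and* (B) *there is a constant $C$ such that, for all $N\ge3$ and $r\ge1$, every $r$-rule and every interval $B\subset[0,1]$,*
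$$\int_B\frac{R_N(\theta)}{\kappa(\theta)}\,d\theta\ \ge\ |B|\,V(N,r)-CL .$$

**THEOREM 2.** *Under* (A) *and* (B) *there is a constant $C$ such that, for all $N\ge3$ and $r\ge1$, some $r$-rule satisfies*
$$R_N(\theta)\le\kappa(\theta)V(N,r)+CL\qquad\text{for all }\theta\in[0,1].$$

Some averaging is needed in Theorem 1, since the rule $\phi_n\equiv\theta_0$ has no regret at $\theta_0$.

Let $\log_j$ be the $j$-fold logarithm, and let $\log^*N$ be the least $j$ with $\log_jN\le1$. Formula (1.3) takes the following forms.

| Reversals allowed | $V(N,r)/L$, up to $O(1)$ |
|---|---|
| $r=1$ | $4\log L+\log\log L$ |
| $r=2$ | $2\log L+3\log\log L$ |
| fixed $r\ge3$ | $2\log L+\log\log L+2\log_rL$ |
| $2\log^*N\le r\le L/3$ | $2\log(L/r)+\log\log(L/r)$ |

For fixed $r\ge1$, reversal number $r+1$ is thus worth $(2+o(1))\kappa L\log_rL$. The leading term stops improving at $r=2$ and stays the same as long as $r=L^{o(1)}$. Regret $O(L)$, uniformly or on average, is attainable exactly when $r/L$ stays away from zero.

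Bergman and Turnbull (1983) and Louis (1987) considered irreversible designs with dense or continuous sacrifice times. Fuh and Hu (2000) extended the theory with finitely many stages, and Hu and Lee (2003) treated a Bayesian version. The closest result on a continuum is that of Jia, Li and Ravi (2023) for pricing without price increases, the analogue of $r=0$. They prove an $O(L^2)$ bound for well-separated demand families and a lower bound of the same order for one such family. With unlimited reversals the order is $L$; see Lai and Robbins (1979) and Broder and Rusmevichientong (2012). We know of no earlier determination of the regret between these extremes.

Iterated logarithms also appear in Cheung, Simchi-Levi and Wang (2017), where $m$ price changes give regret $O(\log_mN)$ for finitely many hypotheses. There each change takes a further logarithm of the whole bound. Here an error can occur on each of about $L$ time scales, and for $r\ge2$ the iteration affects only a lower-order term.

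Section 2 proves Theorem 1, and Section 3 constructs the rule of Theorem 2. Section 4 treats serial sacrifice, and Section 5 compares neighboring formulations.

## 2. A lower bound for the average regret

Between reversals, the decision to move past a level $x$ is a one-sided sequential test of $\theta=x$. We prove an inequality for each level and integrate it over $x$. Decomposing a monotone control by levels is familiar from Karatzas and Shreve (1984). For a single test, terms analogous to those in (1.3) occur in Farrell (1964) and Pollak (1978).

Constants $c,C>0$ depend only on the model and may change from line to line.

**LEMMA 2.1.** *For $s\ge1$,*
$$a_s/2\le\log(a_{s-1}/a_s)\le a_s,\qquad a_s\ge1/s,\tag{2.1}$$
*and $a_s\le6/s$ if $s\ge2\log^*N$. For large $N$ it follows that:*

- *$M\le2L^2$, and $M\le9$ if $r\ge\lfloor L\rfloor$;*
- *$rM\le9L$ if $2\log^*N\le r\le L$;*
- *$(r+1)\log^3M\le CL$ if $r\le L$.*

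PROOF. With $u=a_s$, we have $a_{s-1}/a_s=(e^u-1)/u\in[e^{u/2},e^u]$. Also
$$1/a_s-1/a_{s-1}=1/u-1/(e^u-1).$$
The right side decreases from $1/2$ as $u$ increases, and exceeds $1/3$ for $u\le\log4$. Induction gives $a_j\le\log_jN+2$ for $j\le\log^*N$, so $a_{\log^*N}\le3$. Summing the increments of $1/a_s$ gives both bounds on $a_s$, and the remaining assertions follow. □

We use two standard consequences of (A). First, the likelihood ratio of one observation has second moment at most $e^{C(\theta-\lambda)^2}$ when $|\theta-\lambda|\le c$. For such $\theta,\lambda$, the Cauchy–Schwarz inequality gives
$$P_\theta(D)^2\le e^{Cn(\theta-\lambda)^2}P_\lambda(D),\qquad D\in\mathscr F_n.\tag{2.2}$$
Second, the $X_i$ have uniformly exponential conditional tails. Hence, for predictable $|\beta_i|\le1$,
$$P_\theta\Big(\Big|\sum_{i\le n}\beta_i\{X_i-\mu(\phi_i,\theta)\}\Big|>u\Big)\le2e^{-c\min(u^2/n,\,u)}.\tag{2.3}$$

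The factor $1/z$ in the next lemma produces the term $\log\log M$ in (1.3).

**LEMMA 2.2.** *Let $z$ exceed a large absolute constant. Suppose that $K\ge2z$ and $0<\log(1/\varepsilon)\le13z^2$. Then for every real $Z$,*
$$I(Z):=\int_\varepsilon^K\Big(\frac{z^2}{y}-y\Big)e^{yZ-y^2/2}\,dy\le \frac{Ce^{z^2/2}}{z}.$$

PROOF. If $Z\le0$, then $I(Z)\le z^2\log(z/\varepsilon)$, which suffices.

Let $0\le Z\le z+2/z$ and put $d=Z-z$. The range $y\ge2z$ contributes at most zero. The range $y\le z/2$ contributes at most
$$z^2\log(z/\varepsilon)\,e^{3z^2/8+z/2}\le e^{z^2/2}/z.$$
On $[z/2,2z]$, with $u=y-z$,
$$z^2/y-y=-2u+u^2/y\le-2u+2u^2/z.$$
The last expression is nonnegative for $u\notin[0,z]$. Integrating it over the whole line therefore bounds the middle range by
$$\sqrt{2\pi}\,e^{Z^2/2}\{-2d+2(1+d^2)/z\}.\tag{2.4}$$
The factor in braces is at most $4|d|+2/z$. Moreover, $Z^2/2\le z^2/2-|d|z/2$ if $d\le0$, and $Z^2/2\le z^2/2+3$ if $d\ge0$. So (2.4) is at most $Ce^{z^2/2}/z$.

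At $d=2/z$, expression (2.4) is at most $-e^{z^2/2}/z$, whence $I(z+2/z)\le0$. Since $(y-z)(z^2/y-y)\le0$, the function $e^{-zZ}I(Z)$ is nonincreasing. Thus $I(Z)\le0$ for all larger $Z$. □

Fix an $r$-rule and $B=[b_1,b_2]$. Theorem 1 is trivial if $M$ is bounded or $|B|\le1/L$. We may therefore assume that $|B|>1/L$ and that $M$ exceeds a large constant. Then $N$ is large and $r<L$. We may also assume that
$$\int_BR_N(\theta)\,d\theta\le CL\log M\le L^2.\tag{2.5}$$

Put $h=L^{-4}$ and $B'=[b_1+h,b_2-h]$. Let $\bar P=\int_{B'}P_\theta\,d\theta$, viewed as a measure on pairs consisting of $\theta$ and a sample path. Let $\bar E$ denote its integral. Set
$$\tau_n=\log(N/n),\qquad \tau_*=L/\log^2L.$$

*Pass $s$* consists of the times $n$ such that exactly $r-s$ reversals occur in $\phi_1,\dots,\phi_n$. Thus $s$ is the number of reversals left. Let $T_s$ be the value of $\tau_n$ at the start of pass $s$, with $T_s=0$ if that pass never starts. In particular, $T_r=L$.

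A *block* is a set $\{2^j\le n<2^{j+1}\}$ with $2^j\ge e^{\sqrt L}$ and $2^{j+1}\le Ne^{-\tau_*}$. Its *window* is $[2^j/M,\,M^{31}2^j]$, which lies in $[1,N]$. The block is *exceptional* if
$$\sum_{n\in\text{window}}(\phi_n-\theta)^2>M^6\qquad\text{or}\qquad|\phi_{2^{j+1}}-\theta|<M^{-12}2^{-(j+1)/2}.$$
It is *steady* if it is not exceptional and its window contains no reversal.

**LEMMA 2.3.**

(i) *The $\bar E$-integral of the number of exceptional blocks is at most $CLM^{-5}$.*

(ii) *If block $j$ is not exceptional and $\phi_n$ is nondecreasing on $[2^{j+1},M^{31}2^j]$, then $\theta-\phi_{2^{j+1}}\ge M^{-12}2^{-(j+1)/2}$.*

(iii) *If block $j$ is steady, then*
$$\tfrac12M^{-12}\le\sqrt n\,(\theta-\phi_n)\le2M^3\qquad\text{for }2^j\le n\le2^{j+1}.$$

PROOF. (i) Each time belongs to at most $C\log M$ windows. By (2.5) and Markov's inequality, the first condition contributes at most $CLM^{-6}\log^2M$.

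For the second condition, put $n=2^{j+1}$, $\delta=2M^{-12}n^{-1/2}$ and $m=\lfloor M^{12}/2\rfloor$. Let $p(\theta)=P_\theta(|\phi_n-\theta|<\delta/2)$. The events $\{|\phi_n-\theta-i\delta|<\delta/2\}$, $1\le i\le m$, are disjoint, and $m\delta\le n^{-1/2}\le h$. By (2.2) and Cauchy–Schwarz,
$$\sum_{i=1}^mp(\theta+i\delta)\le C\sqrt m .$$
Integration over $[b_1,b_2-h]$ gives $\int_{B'}p\le CM^{-6}$. There are at most $2L$ blocks.

(ii) Otherwise $\phi_{2^{j+1}}-\theta\ge M^{-12}2^{-(j+1)/2}$. The sum over the window is then at least $(M^{31}-2)M^{-24}/2>M^6$, a contradiction.

(iii) The lower bound follows from (ii) and monotonicity. Monotonicity also gives $(n/2)(\theta-\phi_n)^2\le M^6$. □

Let $l_n(\lambda)$ be the log-likelihood of the first $n$ observations, and write $\omega=\sqrt{nJ(x)}$. Call $(x,n)$ *regular* if
$$|l_n''(\lambda)+nJ(x)|\le n^{4/5}\qquad\text{for }x\le\lambda\le x+M^4/\omega.$$
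This event belongs to $\mathscr F_n$ and does not involve $\theta$.

**LEMMA 2.4.** *There are a constant $c_0>0$ and a set $\mathscr G$ with $\bar P(\mathscr G^c)\le CL^{-4}$ on which $\theta\ge b_1+2h$ and the following hold.*

(a) *The pair $(x,n)$ is regular whenever $e^{\sqrt L}\le n\le N$ and $0\le\omega(\theta-x)\le M^4$.*

(b) *If $T_0\ge\tau_*/2$, the loss incurred in pass $0$ is at least $c_0\kappa(\theta)T_0^2$.*

PROOF. The restriction on $\theta$ removes measure $h$. By (2.5), (2.3) and the exponential tails, outside a further set of measure $CL^{-4}$ we have $\sum_{i\le N}(\phi_i-\theta)^2\le L^6$ and, for all $n\ge e^{\sqrt L}$,
$$\max_{i\le n}|X_i|\le n^{1/8},\qquad\Big|\sum_{i\le n}\alpha_{\theta\theta}(\phi_i,\theta)\{X_i-\mu(\phi_i,\theta)\}\Big|\le n^{3/4}.$$
Now
$$l_n''(\lambda)=\sum_{i\le n}\big[\alpha_{\theta\theta}(\phi_i,\lambda)\{X_i-\mu(\phi_i,\lambda)\}-J(\phi_i,\lambda)\big].$$
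In (a), both $x$ and $\lambda$ are within $CM^4n^{-1/2}$ of $\theta$. Lipschitz continuity gives
$$|l_n''(\lambda)+nJ(x)|\le CM^4n^{5/8}+n^{3/4}+CL^3n^{1/2}\le n^{4/5}.$$

For (b), let $n$ be a power of two with $\tau_*/8\le\tau_n\le L/2$. For a small constant $c_2>0$, put
$$\delta=c_2\sqrt{\tau_n/n},\qquad\lambda=\theta-2\delta\in B,\qquad D=\{n\text{ is in pass }0,\ \phi_n>\theta-\delta\}.$$
On $D$ all later stages exceed $\lambda+\delta$. Hence
$$R_N(\lambda)\ge c(N-n)\delta^2P_\lambda(D)\ge e^{\tau_n}P_\lambda(D).$$
If $c_2$ is small enough, (2.2) yields $P_\theta(D)^2\le e^{-\tau_n/2}R_N(\lambda)$. By (2.5), $\bar P(D)\le Le^{-\tau_*/32}$. Remove these sets for all such $n$.

Suppose that $T_0\ge\tau_*/2$. For each power of two with $T_0/4\le\tau_n\le T_0/2$, every stage used during $(n/2,n]$ is at most $\theta-\delta$. Each of these intervals costs at least $cT_0$, and there are at least $cT_0$ of them. □

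Let $S(x,n)=\{\theta:M^{-13}\le\omega(\theta-x)\le M^4\}$. For $n\ge e^{\sqrt L}$ this set lies in $(x,x+h]$.

**LEMMA 2.5.** *There is a constant $C_1$ such that $g(w)=2\log w+\log\log M-C_1$ has the following property. Let $\sqrt M\le w\le M^4$, $x\in B'$ and $n\ge e^{\sqrt L}$. If $(x,n)$ is regular on $D\in\mathscr F_n$, then*
$$2\int_{S(x,n)}\Big[\frac{g(w)}{\theta-x}-nJ(x)(\theta-x)\Big]P_\theta(D)\,d\theta\le wP_x(D).\tag{2.6}$$

PROOF. For fixed $C_1$ and large $M$,
$$\log M\le g(w)\le9\log M.\tag{2.7}$$
Put $y=\omega(\theta-x)$ and $Z=l_n'(x)/\omega$. On $D$, Taylor's formula gives
$$|l_n(\theta)-l_n(x)-yZ+y^2/2|\le CM^8n^{-1/5}\le1/M.$$
Take $z^2=g(w)+1\ge e^{2/M}g(w)$, $\varepsilon=M^{-13}$ and $K=M^4$. Change the measure to $P_x$ and apply Lemma 2.2. The left side of (2.6) is at most
$$2e^{-1/M}E_x[I(Z);D]\le \frac{Ce^{z^2/2}}{z}P_x(D)\le Ce^{-C_1/2}\,wP_x(D).$$
The last constant $C$ is absolute, so a large $C_1$ suffices. □

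PROOF OF THEOREM 1. We attach weights $w_n$ to the times in one of two ways.

*Case I: $r>\sqrt L$.* Every time has weight $w_n=M$.

*Case II: $r\le\sqrt L$.* Times in pass $0$ are unweighted. A time $n$ in pass $s\ge1$ has weight $w_n=w^{(s)}(\tau_n)$, where
$$w^{(s)}(\tau)=c_1a_s\max(\tau,\tau_*)^2/L,\qquad c_1=\min(1/4,\,c_0/9).$$

In Case II, $M\ge\sqrt L$ by (2.1). So in both cases $\sqrt M\le w_n\le\min(M^4,2L^2)$. Put $g_n=g(w_n)$ at weighted times and $g_n=0$ otherwise. Call $n$ *counted* if it is weighted, belongs to a block, and is at least $M$ times the starting time of its pass.

Apply (2.6) to the events
$$D=\{n\text{ is counted and in pass }s,\ \ \phi_n\le x<\phi_{n+1},\ \ (x,n)\text{ is regular}\}\in\mathscr F_n.$$
Sum over $n$ and $s$, and integrate over $x\in B'$. Let $A_n$ be the set of $x\in B'\cap[\phi_n,\phi_{n+1})$ such that $(x,n)$ is regular and $\theta\in S(x,n)$. With sums over counted times, define
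$$\Gamma=\sum_n2g_n\int_{A_n}\frac{dx}{\theta-x},\qquad\Lambda=\sum_n2n\int_{A_n}J(x)(\theta-x)\,dx,$$
$$W=\sum_nw_n1\{\phi_n\le\theta<\phi_{n+1}\}.$$
Fubini's theorem gives
$$\int_BE_\theta\Lambda\,d\theta\ge\bar E(\Gamma-W).\tag{2.8}$$

*Step 1: $\Lambda$ is bounded by the loss.* In a pass starting at $\sigma$, counted times satisfy $n\le(1+2/M)(n-\sigma+1)$. For each time $i$ of this pass, its sets $A_n$ with $n\ge i$ are disjoint subsets of $[\max(\phi_i,\theta-h),\theta)$. Summing within the pass, we get
$$\sum_n2(n-\sigma+1)\int_{A_n}(\theta-x)\,dx\le\sum_i\min(|\theta-\phi_i|,h)^2.$$
On $A_n$ we have $J(x)\le(1+Ch)J(\theta)$. Applying (B) separately for $|\theta-\phi_i|\le1/L$ and $|\theta-\phi_i|>1/L$ gives
$$J(\theta)\min(|\theta-\phi_i|,h)^2\le(1+C/L)\,\Delta(\phi_i,\theta)/\kappa(\theta).$$
Let $\Lambda_0$ be the loss at unweighted times divided by $\kappa(\theta)$. By (2.5), the factor $1+C/M+C/L$ costs only $CL$ after integration. Thus (2.8) implies
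$$\int_B\frac{R_N}{\kappa}\,d\theta\ge\bar E(\Gamma-W+\Lambda_0)-CL.\tag{2.9}$$

Each pass contributes at most one term to $W$, so $W\le CL^3$. Since $\bar P(\mathscr G^c)\le CL^{-4}$ and $\bar P(\mathscr G)\ge|B|-CL^{-4}$, it remains to prove that on $\mathscr G$,
$$\Gamma-W+\Lambda_0\ge V(N,r)-Y\qquad\text{for some }Y\ge0\text{ with }\bar EY\le CL.\tag{2.10}$$

*Step 2: a lower bound for $\Gamma$.* Consider a maximal run of consecutive steady blocks. It lies within one pass. If that pass is weighted, all times in the run are counted. Lemmas 2.3(iii) and 2.4(a) then show that $A_n=[\phi_n,\phi_{n+1})$. With $e_n=\log\{n(\theta-\phi_n)^2\}$,
$$2\int_{A_n}\frac{dx}{\theta-x}=\log(1+1/n)+e_n-e_{n+1}.$$
Along the run, $|e_n|\le C\log M$, and $g_n$ is monotone and satisfies (2.7). Summation by parts gives $|\sum g_n(e_n-e_{n+1})|\le C\log^2M$.

Let $U$ be the number of blocks that are not steady. There are at most $U+1$ runs. The times outside all blocks have total logarithmic length at most $\sqrt L+\tau_*+C$. Therefore
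$$\Gamma\ge\sum_{n<N}g_n\log(1+1/n)-C(U+1)\log^2M-CL.\tag{2.11}$$
By Lemma 2.3(i), $\bar EU\le Cr\log M+CLM^{-5}$. By Lemma 2.1, the error in (2.11) has integral at most $CL$.

In Case I the sum in (2.11) equals $V(N,r)-C_1L$, and $W\le(r+1)M\le CL$. This proves (2.10) in that case.

*Step 3: paying for $W$ in Case II.* Put $v_s(T)=\int_0^Tg(w^{(s)}(\tau))\,d\tau$. Direct integration gives $v_r(L)\ge V(N,r)-CL$. For $s\ge2$, (2.1) gives
$$v_{s-1}(T)-v_s(T)=2T\log(a_{s-1}/a_s)\ge a_sT.$$
Since $w^{(s)}$ is nondecreasing, the sum in (2.11) is at least
$$\sum_{s=1}^r\{v_s(T_s)-v_s(T_{s-1})\}\ge V(N,r)-CL+\sum_{s=2}^ra_sT_{s-1}-9T_0\log M.\tag{2.12}$$

The counted times of a block all belong to one pass, so each block contributes at most one term to $W$. The terms from exceptional blocks therefore have integral at most $M^4\cdot CLM^{-5}$. We include them in $Y$.

Consider any other term, arising at a time $n$ in pass $s$. Since $\phi_{n+1}>\theta$, Lemma 2.3(ii) forces a further reversal by time $M^{31}n$. Hence
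$$T_{s-1}\ge\tau_n-31\log M\ge\tau_n/2\ge\tau_*/2,$$
and the term is at most $4c_1a_sT_{s-1}^2/L$. For $s\ge2$ it is covered by $a_sT_{s-1}$ in (2.12). For $s=1$ it is at most $8c_1T_0^2$.

If $T_0\ge\tau_*/2$, Lemma 2.4(b) gives
$$\Lambda_0\ge9c_1T_0^2\ge8c_1T_0^2+9T_0\log M.$$
If $T_0<\tau_*/2$, there is no such term with $s=1$, and $9T_0\log M\le CL$. In either event (2.10) holds. □

## 3. Construction of rules attaining the bound

The rule stays inside a confidence interval for $\theta$ and advances only when the lower endpoint pushes it. If the upper endpoint falls below the current stage, the rule spends a reversal and uses wider intervals from then on. Following the cautious endpoint is also the principle of Jia, Li and Ravi (2023). What matters here is how the width depends on the number of reversals left.

We may assume that $N$ is large. We may also assume that $r\le L$, since the bound for $r=\lfloor L\rfloor$ is already $O(L)$.

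Put $\eta=1/\log M$, $n_0=\lceil L\rceil$ and $n_{j+1}=\min(N,\lfloor(1+\eta)n_j\rfloor)$. The rule is updated at the times $n_j<N$, of which there are at most $CL/\eta$. Call update $j$ *late* if $n_j\ge e^{\sqrt L}$, and *early* otherwise.

Let $\hat\theta_j$ minimize $|\sum_{i\le n_j}\{X_i-\mu(\phi_i,\lambda)\}|$ over $\lambda\in Q$. Put
$$\omega_j=\sqrt{n_jJ(\hat\theta_j)},\qquad G_j=\omega_j(\hat\theta_j-\theta).$$
The derivative $\mu_\theta$ has constant sign and is bounded away from zero. Since $Q$ is bounded, (2.3) implies
$$P_\theta(|G_j|>u)\le2e^{-cu^2}\qquad(u>0).\tag{3.1}$$

Define positive multipliers by
$$z_s^2=2\log M+\log\log M+4\log(a_s/a_r)\quad(1\le s\le r),\qquad z_0^2=C_0L.\tag{3.2}$$
Using (3.1), choose $C_0$ so that $H_0=\{\max_j|G_j|\le z_0\}$ has probability at least $1-1/N$. Note that $Lz_r^2=V(N,r)$ and $z_r\le\dots\le z_1\le\log L\le z_0$.

Let $x_j^\pm(s)$ be the projections onto $[0,1]$ of $\hat\theta_j\pm z_s/\omega_j$. At early updates, use $\max(z_s,\log L)$ in place of $z_s$.

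**The rule.** Take the first $n_0$ observations at $x=0$, and set $s=r$. At update $j$:

1. If $s\ge1$ and $x>x_j^+(s)$, replace $(x,s)$ by $(x_j^-(s-1),\,s-1)$.
2. Otherwise, replace $x$ by $\max(x,x_j^-(s))$.

Then sample at $x$ through time $n_{j+1}$. This is an $r$-rule.

On $H_0$ all intervals used in pass $0$ contain $\theta$. So after every update the stage lies in the current interval, and
$$|\phi_n-\theta|\le C\sqrt{L/n}\quad(1\le n\le N)\qquad\text{on }H_0.\tag{3.3}$$

Call a quantity *negligible* if it is $O(L^{-p})$ for every $p$, uniformly in $\theta$, $r$ and $j$. Let $\Phi$ be the standard normal distribution function.

**LEMMA 3.1.** *For late $j$, the distance $\sup_u|P_\theta(G_j\le u)-\Phi(u)|$ is negligible.*

PROOF. We use the bound of Heyde and Brown (1970), in the form given by Haeusler (1988). For martingale differences $\xi_i$,
$$\sup_u\Big|P\Big(\sum\xi_i\le u\Big)-\Phi(u)\Big|\le C\Big\{\sum E\xi_i^4+E\Big|\sum E(\xi_i^2\mid\mathscr F_{i-1})-1\Big|^2\Big\}^{1/5}.$$
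Take $n=n_j$, $v=\psi''(\alpha(\theta,\theta))$ and $\xi_i=\{X_i-\mu(\phi_i,\theta)\}/\sqrt{nv}$ for $i\le n$. The fourth moments sum to $O(1/n)$. The sum of the conditional variances is bounded, and by (3.3) it equals $1+O(\sqrt{L/n})$ on $H_0$. The right side is therefore negligible.

On $H_0$, the estimate $\hat\theta_j$ is interior to $Q$, so it solves the estimating equation. The mean value theorem, (3.3) and the identity $J(\theta)=\mu_\theta(\theta,\theta)^2/v$ give
$$\sum\xi_i=\pm G_j\{1+O(\sqrt{L/n})\},$$
where the sign is that of $\mu_\theta$. Since $|G_j|\le z_0$ on $H_0$, the error is negligible. □

Let $H=\{\max_j|G_j|\le\log L\}\subset H_0$. By (3.1), $P_\theta(H^c)$ is negligible. Let $s_*$ be the final value of $s$, and put $\Xi=z_{s_*}^2-z_r^2$. This measures the total widening of the intervals.

**LEMMA 3.2.** $E_\theta[\Xi;H]\le C$.

PROOF. Suppose that pass $s\ge1$ ends with a reversal at update $j$. Then either $x_j^+(s)<\theta$, or a lower endpoint used in this pass exceeded $\theta$. On $H$, it follows that $|G_i|>z_s$ at some late update $i$ between the one that starts the pass and $j$, inclusive. Charge the reversal to $i$. No update is charged more than twice.

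By (2.1) and (3.2), $z_{s-1}^2-z_s^2\le Ca_s$ for all $s\ge1$. Define
$$\chi(u)=\max\{a_s:1\le s\le r,\ z_s<u\},$$
with $\chi(u)=0$ if the set is empty. Then on $H$,
$$\Xi\le C\sum_{j\text{ late}}\chi(|G_j|).$$

By (3.2), $\chi(u)\le a_re^{(u^2-z_r^2)/4}1\{u>z_r\}$. For a standard normal variable $Z$ this gives
$$E\chi(|Z|)\le\frac{2a_re^{-z_r^2/2}}{z_r}\le\frac{2a_r}{M\log M}\le\frac{2\eta}{L}.$$
The function $\chi$ is nondecreasing and at most $2L$. By Lemma 3.1, replacing $Z$ by $G_j$ changes this expectation negligibly. There are at most $CL/\eta$ updates, so the lemma follows. □

PROOF OF THEOREM 2. The total loss is at most $CN$ always, and at most $CL^2$ on $H_0$ by (3.3). So $H^c$ contributes $O(1)$ to the regret.

On $H$, the stage does not exceed $\theta$ and there is no reversal before the first late update. The loss up to that update is at most $CL+C\sqrt L\log^2L$. We split the remaining loss on $H$ into two parts.

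*Stages below $\theta$.* After a late update $j$, we have $(\theta-x)_+\le(z_s-G_j)_+/\omega_j$. Since $(z_s-z_r)^2\le z_s^2-z_r^2\le\Xi$,
$$(z_s-G_j)^2\le z_r^2-2z_rG_j+2\Xi+2G_j^2.$$
Lemma 3.1, applied to $G_j$ truncated at $\pm\log L$, shows that $E_\theta[G_j;H]$ is negligible. With (3.1) and Lemma 3.2, this gives
$$E_\theta[(z_s-G_j)^2;H]\le z_r^2+C.$$
At late updates, replacing $J(\hat\theta_j)$ by $J(\theta)$ and $\Delta(x,\theta)$ by $q(\theta)(x-\theta)^2$ causes negligible relative errors. Also $\sum_j(n_{j+1}-n_j)/n_j\le(1+\eta)L$ and $\eta z_r^2\le3$. This part of the regret is therefore at most
$$\kappa(\theta)(1+\eta)L(z_r^2+C)+C\le\kappa(\theta)V(N,r)+CL.$$

*Stages above $\theta$.* Suppose that pass $s$ uses such a stage. Let $j$ be the last update whose chosen stage belongs to this pass. Then $j$ is late, the pass has at most $2n_j$ observations, and all its stages are at most $x_j^+(s)$. Its loss above $\theta$ is at most
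$$C(z_s+|G_j|)^2\le C(z_r^2+\Xi+G_j^2).$$
Different passes give different $j$. By (3.1), we can choose $A=C\log M$ so that $E_\theta(G_j^2-A)_+\le C/M$. Summing over the passes bounds this part of the regret by
$$C(r+1)(z_r^2+A+C)+CL/(\eta M).$$
By Lemma 2.1 this is at most $CL$. □

## 4. An application to serial sacrifice

Let the onset time be exponential with rate $\lambda\in[\lambda_1,\lambda_2]$, where $0<\lambda_1<\lambda_2$. A sacrifice at age $t$ gives a Bernoulli observation with mean $1-e^{-\lambda t}$. Its Fisher information about $\lambda$ is $\lambda^{-2}F(\lambda t)$, where $F(u)=u^2/(e^u-1)$.

Lemma 4.2 of Hu and Wei (1989) shows that $F$ increases strictly up to a point $\rho$ and then decreases strictly. This point is the positive root of $1-e^{-\rho}=\rho/2$, so $\rho\approx1.5936$. Take the loss to be $1-F(\lambda t)/F(\rho)$. The regret is then the expected information lost, measured in optimally timed sacrifices.

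**COROLLARY 4.1.** *Let the permitted ages form a compact subinterval of $(0,\infty)$ with $[\rho/\lambda_2,\rho/\lambda_1]$ in its interior. Uniformly in $r\ge1$, the minimax regret of $r$-rules over $[\lambda_1,\lambda_2]$ is*
$$\frac{\rho-1}{\rho(2-\rho)}\,V(N,r)+O(\log N).$$
*The constant in front is approximately $0.917$.*

PROOF. Put $b=\log(\lambda_2/\lambda_1)$, $t=(\rho/\lambda_2)e^{bx}$ and $\lambda=\lambda_2e^{-b\theta}$. Then $\lambda t=\rho e^{b(x-\theta)}$, and $\alpha=\log(e^{\lambda t}-1)$ satisfies (A). With $u=e^v$,
$$\frac{d}{dv}\log F(e^v)=2-\frac{u}{1-e^{-u}}.$$
At $u=\rho$ this expression vanishes, and its derivative in $v$ is $-2(\rho-1)$. Smoothness, strict unimodality and compactness give (B) with $q=b^2(\rho-1)$. Finally, $J(\theta)=b^2F(\rho)=b^2\rho(2-\rho)$. Apply Theorems 1 and 2. □

## 5. Comparison and remarks

*No reversals.* Under (A) and (B), the minimax regret for $r=0$ has order $L^2$, as in the pricing model of Jia, Li and Ravi (2023). For the lower bound, the proof of Lemma 2.4(b) needs only $\int_BR_N\le L^2$, and applies with $T_0=L$. For the upper bound, start the rule of Section 3 with $s=0$ and $\eta=1$, and use (3.3).

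*Bayes regret.* Hu and Wei end by asking whether their rules are asymptotically optimal for many priors at once. The rule of Section 3 has that property in the present problem. Let $\pi$ be a prior density on $[0,1]$ such that $\pi\kappa$ is continuous and of bounded variation. The number of intervals making up $\{\pi\kappa>u\}$ is integrable in $u>0$, by Banach's indicatrix theorem. Apply Theorem 1 to each interval and integrate over $u$. Together with Theorem 2, this gives
$$\inf_{r\text{-rules}}\int R_N\pi\,d\theta=V(N,r)\int\kappa\pi\,d\theta+O(L),$$
uniformly in $r\ge1$. The rule attains this without using $\pi$.

*Limits of the result.* The coefficient of the $O(L)$ remainder is not identified. In particular, the theorems do not give the leading constant when $r$ is proportional to $L$. Models with several parameters or with uninformative stages are not covered.
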